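# Optimal sampling rates for deep neural network/meshfree methods for dynamic two-phase interface problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many sampling points are needed to solve two-phase Navier–Stokes flow and fluid–structure interaction (FSI) with a smooth, stationary, immersed interface in dimension $d=2,3$. The solution is bounded in $C^2$, the pressure in $C^1$, and the data have $r\ge0$ further bounded derivatives. We count only evaluations of the data, and we admit every randomized and adaptive method.

Suppose that $M$ interior points are used, and $m$ points on each of the interface, the boundary and the initial domain. For FSI, the smallest worst-case root-mean-square error in the energy norm is, up to logarithms,
$$M^{-\alpha}+m^{-(r+1)/d},$$
where $\alpha=\frac1{d+2}$ for $r=0$ and $\alpha=\min\{\frac rd,\frac{2r+1}{2d+2}\}$ for integers $r\ge1$. Hence, for $r=0$, the Monte Carlo order $1/4$ predicted by Zhu, Hu and Sun is optimal in two dimensions and unattainable in three. For two-phase flow in a smooth container we find the optimal interior order for the $L^2$ velocity error. In both problems, $o(M^{d/(d+1)})$ interface points suffice.

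The upper bounds are attained by tanh networks of unrestricted size that minimize a weak-form loss under a $C^2$ constraint. If the forcing and interface values are noisy, then for FSI with $r=0$ the interface needs as many points as the interior, up to logarithms.

## 1. Introduction

In a dynamic interface problem, two evolution equations are coupled across a surface by conditions on velocity and traction. Meshfree methods based on deep neural networks (DNNs) use one network in each subdomain and fit the equations at sampling points. The user must decide how to divide these points among the interior, the interface, the boundary and the initial domain.

Zhu, Hu and Sun [1] raised this question for two-phase flow and FSI. Following Mishra and Molinaro [2], they bound the error by the training loss and by assumed quadrature errors, under $C^2$ bounds on the solution and the networks. They predict the order $1/4$ for Monte Carlo sampling. They also recommend more interface points than the roughly $M^{d/(d+1)}$ inherited from a space-time grid of $M$ points.

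Related upper bounds are known for one-phase flow [3], moving interfaces [4], the heat–wave system [5] and various linear equations [6]. Upper bounds cannot tell which points are necessary. Matching lower bounds are known for elliptic equations, with deterministic points [7], noisy interior values [8], and random points [9]. We know of no such result for the problems of [1].

In this work we prove upper and lower bounds for both problems. The case $r=0$ corresponds to the regularity hypothesis of [1]. Up to logarithms, the best possible error with $M$ interior points is $M^{-\alpha}$, where $\alpha$ is given in Table 1. The lower bound for two-phase flow assumes a smooth outer boundary.

**Table 1.** The optimal interior order $\alpha$.

| Problem | $d=2$ | $d=3$ |
|---|---|---|
| Two-phase flow, $r=0$ | $1/2$ | $4/9$ |
| Two-phase flow, $r\ge1$ | $r/3+1/2$ | $r/4+7/16$ |
| FSI, $r=0$ | $1/4$ | $1/5$ |
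| FSI, $r=1$ | $1/2$ | $1/3$ |
| FSI, $r\ge2$ | $(2r+1)/6$ | $(2r+1)/8$ |

For FSI we also find the optimal interface order. This gives the allocation law $m\approx M^{d\alpha/(r+1)}$, which is $M^{d/(d+2)}$ for $r=0$. For exact data, the inherited number $M^{d/(d+1)}$ is more than an optimal method needs in either problem. For noisy data the recommendation of [1] is justified, at least for FSI with $r=0$.

Several ideas come from earlier work.

- Multilevel random sampling is due to Heinrich and Sindambiwe [10]. Our FSI exponent for $r\ge1$ equals theirs for one-dimensional integrals depending on $d$ parameters.
- The lower bounds use Bakhvalov's averaging method [11] and its Gaussian version [12].
- Weak-form losses go back at least to [13].
- Hidden regularity of the traction [14] has been used for FSI in [15, 16].

Our main analytic step is to compute the response of the coupled nonlinear problems to localized errors in each datum. For FSI this rests on a splitting of the adjoint traction and on a Hilbert–Schmidt bound for it. For the lower bounds with $r=0$, we use random forcings on cells that are much longer in time than in space. This keeps the solutions bounded in $C^2$.

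Section 2 describes the problems and the admissible methods. Section 3 introduces the DNN/meshfree method, and Section 4 analyzes its error. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Model description

### 2.1. Two interface problems

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded domain that is either smooth or a convex polygon or polyhedron. Let $\Omega_2\Subset\Omega$ have a smooth boundary $\Gamma$, and put $\Omega_1=\Omega\setminus\overline{\Omega_2}$. Both subdomains are connected, and $\mathbf n$ is the outward normal of $\Omega_1$. Set
$$Q_i=\Omega_i\times(0,T),\qquad \Sigma=\Gamma\times(0,T),\qquad \Sigma_B=\partial\Omega\times(0,T).$$
With $\varepsilon$ the symmetric gradient, the fluid and elastic stresses are
$$\sigma_i(v,p)=2\mu_i\varepsilon(v)-pI,\qquad \sigma_s(u)=2\mu_s\varepsilon(u)+\lambda_s(\operatorname{div}u)I.$$
All material constants are positive. We write $a(u,w)=\int_{\Omega_2}\sigma_s(u):\varepsilon(w)$.

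**Two-phase flow.** The unknown is $U=(v_i,p_i)_{i=1,2}$, with $\operatorname{div}v_i=0$. Its data are
$$f_i=\rho_i(\partial_tv_i+v_i\cdot\nabla v_i)-\operatorname{div}\sigma_i\quad\text{in }Q_i,$$
$$g_1=v_1-v_2,\quad g_2=(\sigma_1-\sigma_2)\mathbf n\quad\text{on }\Sigma,\qquad b=v_1\quad\text{on }\Sigma_B,$$
and $v_i^0=v_i(\cdot,0)$. The error norm is $\|U\|=\|v\|_{L^2(Q_1\cup Q_2)}$.

**FSI.** The unknown is $U=(v,p,u)$, with a fluid in $\Omega_1$ and a displacement $u$ in $\Omega_2$. The data $f_1,b,v^0$ are as above. The remaining data are
$$f_2=\rho_2\partial_t^2u-\operatorname{div}\sigma_s(u),\qquad g_1=v-\partial_tu,\qquad g_2=(\sigma_1-\sigma_s)\mathbf n,$$
together with $u^0=u(\cdot,0)$ and $u^1=\partial_tu(\cdot,0)$. The error norm is
$$\|U\|^2=\|v\|^2_{L^2(Q_1)}+\|\partial_tu\|^2_{L^2(Q_2)}+\int_0^Ta(u,u)\,dt.$$

Up to constants, these are the error measures of [1]. We write $\mathcal D(U)$ for the tuple of all data, with $\operatorname{div}v$ appended. The last entry is zero for a solution, but need not be zero for a network.

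### 2.2. Solution classes and sampling methods

Let $|U|_2$ be the sum of the $C^2(\overline{Q_i})$ norms of the velocities and the displacement and the $C^1(\overline{Q_i})$ norms of the pressures. Fix $B>0$ and an integer $r\ge0$. Assign a smoothness $s$ to each datum:

- $s=r$ for $f_1$ and $f_2$;
- $s=r+1$ for $g_2$ and, in FSI, for $g_1$ and $u^1$;
- $s=r+2$ for all other data.

The class $\mathcal K_r$ consists of all solutions with $|U|_2\le B$ such that each datum has $C^s$ norm at most $B$. For $r=0$, the second condition follows from the first up to a constant. Every solution with a small piecewise $C^{r+2}$ norm ($C^{r+1}$ for the pressure) belongs to $\mathcal K_r$.

A *sampling method* evaluates the data at no more than $M$ points of $Q_1\cup Q_2$, and at no more than $m$ points of each of $\Sigma$, $\Sigma_B$ and the initial domain. The points may be random and may depend on earlier values. The output $\widehat U$ is any measurable function of the values and of the method's own randomness. This includes the method of [1], with any architecture, weights and optimizer. Define
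$$e_r(M,m)=\inf_{\text{methods}}\ \sup_{U\in\mathcal K_r}\big(\mathbb E\|U-\widehat U\|^2\big)^{1/2},\qquad M,m\ge2 .$$

Constants in $\lesssim$ and $\asymp$ depend only on the geometry, the material constants, $T$, $B$ and $r$. Since $e_r$ is bounded and monotone, we may assume in proofs that $M$ and $m$ are large. We abbreviate $L^p(0,T;H^j)$ by $L^pH^j$. Spatial norms are piecewise.

We use standard elliptic regularity for the stationary Stokes and Lamé systems, and for their transmission problems, at smooth boundaries. At a convex polygonal or polyhedral wall we need only $H^2\times H^1$ regularity for the Dirichlet Stokes problem [17, 18].

## 3. DNN/meshfree method for the interface problem

### 3.1. Sampling the data

Let $F$ be one datum, of smoothness $s$, on a set $S$ of dimension $\nu$. Thus $\nu=d+1$ for the forcings and $\nu=d$ otherwise. A *$k$-bump* is a function $\psi$ on $S$ whose support has diameter $\lesssim1/k$ and which satisfies $|\psi|+k^{-1}|\nabla\psi|\lesssim1$.

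Suppose $s\ge1$. Take a partition of unity $\{\chi_q\}$ with bounded overlap, consisting of $N_k\lesssim k^\nu$ $k$-bumps. Near the support of $\chi_q$, interpolate $F$ in local coordinates by a polynomial of degree $s-1$. The cone condition provides a uniformly unisolvent set of nodes in $S$ within distance $O(1/k)$. Patching these polynomials gives $I_kF$, and Taylor's theorem gives
$$\|F-I_kF\|_{C^j}\lesssim k^{j-s},\qquad j=0,1. \tag{3.1}$$
Each piece $F_{k,q}=\chi_q(I_kF-I_{k/2}F)$ is $k^{-s}$ times a $k$-bump. It is determined by a bounded number of values of $F$.

Given a budget of $n$ points, let $k_0$ be the largest power of two with $k_0^\nu\le cn$, where $c$ is a small constant. We use three surrogates $\widehat F$.

**(S1) Interpolation.** Put $\widehat F=I_{k_0}F$.

**(S2) Multilevel sampling.** Let $k_l=2^lk_0$ and $n_l=\lceil cn/l^2\rceil$ for $1\le l\le L$, where $L\lesssim\log n$. With independent uniform indices $q_{l,j}$, put
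$$\widehat F=I_{k_0}F+\sum_{l=1}^L\frac{N_{k_l}}{n_l}\sum_{j=1}^{n_l}F_{k_l,q_{l,j}} .$$

**(S3) Point masses.** Let $F_0=I_{k_0}F$ if $s\ge1$, and $F_0=0$ if $s=0$. With $n'=\lfloor n/2\rfloor$ independent uniform points $X_j\in S$, put
$$\widehat F=F_0+\frac{|S|}{n'}\sum_{j=1}^{n'}(F-F_0)(X_j)\,\delta_{X_j}.$$

For small $c$ and large $n$, each surrogate uses at most $n$ values. Let $\widehat{\mathcal D}$ be the tuple of surrogates, with zero in the divergence entry.

### 3.2. The least-squares formulation

For each problem, Section 4 defines Hilbert seminorms $\|\cdot\|_K$ on data tuples, where $K_0\le K\le\infty$ is a resolution parameter. They measure residuals by their action on test functions, and they do not depend on the unknown solution.

Let $U_\Theta$ consist of one tanh network in each subdomain, of any width and with rational parameters. The method is
$$\text{minimize}\quad\|\mathcal D(U_\Theta)-\widehat{\mathcal D}\|_K\quad\text{subject to}\quad|U_\Theta|_2\le2B. \tag{3.2}$$
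We take for $\Theta^*$ the first parameter, in a fixed enumeration, whose loss is within $e^{-M-m}$ of the infimum. This tolerance is negligible and is omitted below. Evaluating the loss requires no further values of the data.

## 4. Error analysis

### 4.1. Abstract framework

We identify a single datum with the tuple whose other entries vanish.

**Assumption 4.1.** The map $U\mapsto\mathcal D(U)$ is continuous from $|\cdot|_2$ to $\|\cdot\|_K$. There is $\beta>0$ such that, uniformly in $K$,
$$\|U-\widehat U\|\lesssim\|\mathcal D(U)-\mathcal D(\widehat U)\|_K+K^{-\beta} \tag{4.1}$$
whenever $U\in\mathcal K_r$ and $|\widehat U|_2\le2B$.

**Assumption 4.2.** There is a function $V$ such that, for each datum treated by (S2) or (S3),
$$\|\psi\|_K^2\lesssim k^{-2\nu}V(k)\quad\text{for all $k$-bumps }\psi, \tag{4.2}$$
$$\int_S\|\delta_X\|_K^2\,dX\lesssim V(K)\quad\text{for }K<\infty. \tag{4.3}$$

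Condition (4.3) means that the seminorm is Hilbert–Schmidt on $L^2(S)$. Its kernel then defines $\delta_X$ for almost every $X$.

**Theorem 4.3.** *Under Assumptions 4.1 and 4.2, every $U\in\mathcal K_r$ satisfies*
$$\mathbb E\|U-U_{\Theta^*}\|^2\lesssim K^{-2\beta}+\sum_F\mathbb E\|F-\widehat F\|_K^2 .$$
*For (S2) and (S3), respectively,*
$$\mathbb E\|F-\widehat F\|_K^2\lesssim\|F-I_{k_L}F\|_K^2+\frac1n\sum_{l=1}^Ll^2k_l^{-2s}V(k_l), \tag{4.4}$$
$$\mathbb E\|F-\widehat F\|_K^2\lesssim n^{-1-2s/\nu}V(K). \tag{4.5}$$

*Proof.* Tanh networks are dense in $C^2$ on compact sets [19]. The infimum in (3.2) is therefore at most $\|\mathcal D(U)-\widehat{\mathcal D}\|_K$. The first claim follows from (4.1) and the triangle inequality.

In (S2), the mean of $\widehat F$ is $I_{k_L}F$. Variances of independent terms add in a Hilbert space. Level $l$ has variance at most $N_{k_l}^2n_l^{-1}\max_q\|F_{k_l,q}\|_K^2$, so (4.2) gives (4.4).

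In (S3), the mean is $F$. The variance is at most a constant times $n^{-1}\|F-F_0\|_\infty^2\int_S\|\delta_X\|_K^2\,dX$, which gives (4.5). ∎

Below, $V(k)$ is $\log k$ or a power of $k$. If $k^{-2s}V(k)$ decays like a negative power, we take $k_L$ to be a large fixed power of $n$. In each such application, (3.1) makes the first term of (4.4) negligible. Hence
$$\mathbb E\|F-\widehat F\|_K^2\lesssim n^{-1-2s/\nu}V(n^{1/\nu}). \tag{4.6}$$

### 4.2. Example 1: The two-phase flow interface problem

Let $e=v-\hat v$ and $\bar v=(v+\hat v)/2$. Then
$$v\cdot\nabla v-\hat v\cdot\nabla\hat v=\bar v\cdot\nabla e+e\cdot\nabla\bar v=:\mathcal Be.$$
For $\varphi\in L^2(Q_1\cup Q_2)$, consider the adjoint problem
$$\rho\big(-\partial_tz-\bar v\cdot\nabla z-z\operatorname{div}\bar v+(\nabla\bar v)^Tz\big)-\operatorname{div}\sigma(z,\pi)=\varphi,\qquad \operatorname{div}z=0,\qquad z(T)=0.$$
We require that $z(t)\in H_0^1(\Omega)$, that $\pi$ have mean zero, and that
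$$\tau=\sigma_i(z,\pi)\mathbf n+\rho_i(\bar v_i\cdot\mathbf n)z$$
have the same value on both sides of $\Gamma$.

The weak form contains the interface term $\int_\Gamma\omega\, z\cdot z'$, where $z'$ is the test function and $\omega=(\rho_1\bar v_1-\rho_2\bar v_2)\cdot\mathbf n$ is bounded in $C^1$. In a Galerkin scheme, test first with $z$ and then with $\partial_tz$. In the second test use
$$2\omega z\cdot\partial_tz=\partial_t(\omega|z|^2)-|z|^2\partial_t\omega.$$
The trace inequality and Grönwall's lemma bound $z$ in $H^1L^2\cap L^\infty H^1$. Stationary regularity then gives
$$\|z\|_{\mathcal Z}+\|\pi\|_{L^2H^1}\lesssim\|\varphi\|_{L^2},\qquad \mathcal Z=H^1L^2\cap L^2\big(H^2(\Omega_1\cup\Omega_2)\cap H^1_0(\Omega)\big).$$
In particular, the tractions on $\Sigma$ and $\Sigma_B$ are bounded in $L^2$.

Let $f,g_1,g_2,b$ be the data of any piecewise classical field $e$ for the linear problem with convection term $\mathcal Be$. Green's formula reads
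$$(e,\varphi)=(f,z)+(g_2,z)_\Sigma-(g_1,\tau)_\Sigma-(b,\sigma_1(z,\pi)\mathbf n)_{\Sigma_B}-(\operatorname{div}e,\pi)+(\rho e(0),z(0)).$$
Therefore
$$\|e\|_{L^2}\lesssim\|f+g_2\delta_\Gamma\|_{\mathcal Z'}+\|g_1\|_{L^2}+\|b\|_{L^2}+\|\operatorname{div}e\|_{L^2}+\|e(0)\|_{L^2}. \tag{4.7}$$
The same estimate holds on shorter time intervals.

Fix $\kappa\in C_c^\infty(0,1)$ with integral one and first moment zero. For $K\ge K_0=\max\{2,4/T\}$, define
$$R_Ke(t)=\int\kappa(t')\,e(t+t'/K)\,dt',\qquad 0<t<T-1/K,$$
and let $R_\infty=I$. With $\mathcal Z$ taken over $(0,T-1/K)$, set
$$\|\mathcal D\|_K^2=\|R_K(f+g_2\delta_\Gamma)\|_{\mathcal Z'}^2+\|g_1\|^2_{L^2}+\|b\|^2_{L^2}+\|\operatorname{div}v\|^2_{L^2}+\|v^0\|_{L^2}^2 .$$

*Verification of Assumption 4.1, with $\beta=2$.* Continuity is clear. On bounded subsets of $C^2$, the operator $R_K-I$ is $O(K^{-2})$ in the maximum norm. Moreover,
$$\mathcal Be=\operatorname{div}(e\otimes\bar v+\bar v\otimes e)-e\operatorname{div}\bar v-\bar v\operatorname{div}e.$$
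Hence $\mathcal BR_Ke-R_K\mathcal Be$ is the piecewise divergence of a tensor of size $O(K^{-2})$, plus a term with $L^2$ norm $\lesssim\|\operatorname{div}\hat v\|_{L^2}$. Integration by parts shows that the divergence term has $\mathcal Z'$ norm $O(K^{-2})$.

Apply (4.7) to $R_Ke$, using $R_Ke=e+O(K^{-2})$, also at $t=0$. This gives (4.1) on $(0,T-1/K)$. On the remaining interval, use
$$e(t)=2e(t-1/K)-e(t-2/K)+O(K^{-2}).$$

*Verification of Assumption 4.2 for $f_1,f_2,g_2$.* Put $V(k)=\log k$ for $d=2$, and $V(k)=k^{1/2}$ for $d=3$. Extend $z$ from each subdomain and split its Fourier transform at $|\xi|=k^{1/2}$. This gives
$$\|z(t)\|_\infty\lesssim V(k)^{1/2}\big(\|z(t)\|_{H^1}+k^{-1/2}\|z(t)\|_{H^2}\big).$$
Since $\mathcal Z\subset L^\infty H^1$, every time interval $I$ of length $\lesssim1/k$ satisfies
$$k\int_I\|z(t)\|_\infty\,dt\lesssim V(k)^{1/2}\|z\|_{\mathcal Z}. \tag{4.8}$$

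The measure $R_K\delta_X$ lives on a time interval of length $1/K$ and has mass $O(K)$ per unit time. So (4.8) gives (4.3). For a $k$-bump $\psi$, put $k'=\min\{k,K\}$. Then $R_K\psi$ lives on an interval of length $O(1/k')$ and has mass $O(k^{-\nu}k')$ per unit time. This gives (4.2).

**Theorem 4.4.** *For two-phase flow, let $\alpha$ be as in Table 1. Put $\ell(n)=(\log n)^{1/2}$ for $d=2$ and $\ell(n)=1$ for $d=3$. The method (3.2) achieves*
$$e_r(M,m)\lesssim\ell(M)M^{-\alpha}+\ell(m)m^{-(r+2)/d}.$$

*Proof.* Use (S1) for $g_1$, $b$ and $v^0$. The error is $O(m^{-(r+2)/d})$. Use (S2) for $g_2$. By (4.6), its squared error is
$$\lesssim m^{-1-2(r+1)/d}V(m^{1/d})\lesssim\ell(m)^2m^{-2(r+2)/d}.$$

For $r\ge1$, take $K=\infty$ and use (S2) for the forcings. Their squared error is
$$\lesssim M^{-1-2r/(d+1)}V(M^{1/(d+1)})\asymp\ell(M)^2M^{-2\alpha}.$$

For $r=0$, use (S3) for the forcings. The remaining squared error is $\lesssim V(K)/M+K^{-4}$. Take $K=M$ for $d=2$, and $K=M^{2/9}$ for $d=3$. ∎

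### 4.3. Example 2: The FSI problem

Let $\mathcal V\subset H^1(\Omega_2)$ consist of the fields whose traces are $L^2(\Gamma)$-orthogonal to the rigid motions. By Korn's inequality, $a$ is an equivalent inner product on $\mathcal V$. Set
$$\mathcal H=L^2(Q_1)\times L^2(Q_2)\times L^2(0,T;\mathcal V)\times L^2(\Sigma),\qquad JU=(v,\partial_tu,u,v|_\Sigma),$$
where $u$ is taken modulo rigid motions. Then $\|U\|\le\|JU\|_{\mathcal H}$. We include the trace of $v$ in order to control the convection term.

For $\Phi=(\varphi_1,\varphi_2,\psi,\varphi_\Gamma)\in\mathcal H$, consider the following problem with zero data at $t=T$:
$$
\begin{aligned}
&-\rho_1\partial_tz-\operatorname{div}\sigma_1(z,\pi)=\varphi_1,\quad \operatorname{div}z=0&&\text{in }Q_1,\\
&-\rho_2\partial_ty-\operatorname{div}\sigma_s(w)=\varphi_2,\quad \partial_tw=\psi-y&&\text{in }Q_2,\\
&z=y,\quad \sigma_1(z,\pi)\mathbf n=\tau+\varphi_\Gamma,\quad \tau:=\sigma_s(w)\mathbf n&&\text{on }\Sigma,\\
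&z=0&&\text{on }\Sigma_B.
\end{aligned}\tag{4.9}
$$

First take $\Phi$ smooth and compactly supported in time. Reverse time and apply the Laplace transform, with variable $\lambda$. The velocity $(z,y)\in H_0^1(\Omega)$ then solves a transmission problem with the form
$$\lambda(\rho\,\cdot,\cdot)+2\mu_1(\varepsilon\,\cdot,\varepsilon\,\cdot)_{\Omega_1}+\lambda^{-1}a(\cdot,\cdot).$$
For $\operatorname{Re}\lambda\ge1$, this form is coercive with constant $\gtrsim|\lambda|^{-2}$. Elliptic regularity gives piecewise $H^2$ bounds that are polynomial in $|\lambda|$. Thus (4.9) has a solution that is smooth in time, with $z,y,w\in H^2$ and $\pi\in H^1$.

Write
$$Z=\int_t^Tz,\qquad \Pi=\int_t^T\pi,\qquad |\Phi|=\|(\varphi_1,\varphi_2)\|_{L^1L^2}+\|\psi\|_{L^1H^1}+\|\varphi_\Gamma\|_{L^2(\Sigma)}.$$
Note that $|\Phi|\lesssim\|\Phi\|_{\mathcal H}$.

**Lemma 4.5.** *The solution of (4.9) satisfies*
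$$\sup_t\big(\|z\|_{L^2}+\|y\|_{L^2}+\|w\|_{H^1}\big)+\|z\|_{L^2H^1}\lesssim|\Phi|, \tag{4.10}$$
$$\sup_t\big(\|\Pi\|_{L^2}+\|\sigma_1(Z,\Pi)\mathbf n\|_{L^2(\partial\Omega)}\big)\lesssim|\Phi|, \tag{4.11}$$
$$\|\tau\|_{L^2(\Sigma)}\lesssim|\Phi|+\|\psi\|_{L^1H^1(\Gamma)}. \tag{4.12}$$
*Moreover, for any $g$, with $G=\int_0^tg$,*
$$|(g,\tau)_\Sigma|\lesssim\big(\|g\|_{L^2(\Sigma)}+\|G\|_{L^2H^{1/2}(\Gamma)}\big)\|\Phi\|_{\mathcal H}. \tag{4.13}$$

*Proof.* Estimate (4.10) follows from the energy identity, Korn's inequality and $w=\int_t^T(y-\psi)$.

For each $t$, the pair $(Z,\Pi)$ solves the stationary Stokes problem with force $\int_t^T\varphi_1-\rho_1z(t)$, zero wall velocity, and traction $\int_t^T(\tau+\varphi_\Gamma)$ on $\Gamma$. The tensor $\sigma_s(\int_t^Tw)$ and its divergence $\rho_2y(t)-\int_t^T\varphi_2$ are $O(|\Phi|)$ in $L^2$. Hence this traction is $O(|\Phi|)$ in $H^{-1/2}(\Gamma)$. The weak Stokes estimate and regularity near the wall give (4.11).

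The Stokes map from traction to velocity on $\Gamma$ is bounded $H^{-1/2}\to H^{1/2}$ and $H^{1/2}\to H^{3/2}$. By interpolation it is bounded $L^2\to H^1$. Therefore
$$\|Z(t)\|_{H^1(\Gamma)}\lesssim|\Phi|+\int_t^T\|\tau\|_{L^2(\Gamma)}. \tag{4.14}$$

Let $\mathbf h$ be a smooth extension of $-\mathbf n$ to $\Omega_2$. Multiply the equation for $y$ by $\mathbf h\cdot\nabla w$, and integrate by parts in space and time. All volume terms are $O(|\Phi|^2)$ by (4.10). This includes the term $y\cdot(\mathbf h\cdot\nabla\psi)$. We obtain
$$\int_t^T\!\!\int_\Gamma\Big(\tfrac12\rho_2|y|^2+\tfrac12\sigma_s(w):\varepsilon(w)-\sigma_s(w):\nabla_\Gamma w\Big)\lesssim|\Phi|^2,$$
where $\nabla_\Gamma$ is the tangential gradient. By Young's inequality,
$$\int_t^T\|\tau\|_{L^2(\Gamma)}^2\lesssim|\Phi|^2+\int_t^T\|w\|^2_{H^1(\Gamma)}.$$
On $\Gamma$ we have $w=Z-\int_t^T\psi$. So (4.14) and Grönwall's lemma give (4.12).

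To prove (4.13), we remove the trace of $\psi$ by subtracting a quasi-static solution. For $\zeta\in H^{1/2}(\Gamma)$, let $E\zeta$ solve $\operatorname{div}\sigma_s(E\zeta)=0$ with trace $\zeta$. Let $Y\zeta$ be the unforced stationary Stokes velocity with zero wall value and traction $\sigma_s(E\zeta)\mathbf n$ on $\Gamma$. The map $\zeta\mapsto Y\zeta|_\Gamma$ is bounded on $H^{1/2}(\Gamma)$ and on $H^{3/2}(\Gamma)$. Thus the ordinary differential equation
$$\partial_t\zeta=\psi|_\Gamma-Y\zeta|_\Gamma,\qquad \zeta(T)=0,$$
has a regular solution, and $\|\zeta\|_{H^1H^{1/2}}\lesssim\|\Phi\|_{\mathcal H}$.

Put $z^\circ=Y\zeta$, $y^\circ=E(z^\circ|_\Gamma)$ and $w^\circ=E\zeta$. The difference $(z-z^\circ,y-y^\circ,w-w^\circ)$ solves (4.9) with the sources
$$\big(\varphi_1+\rho_1\partial_tz^\circ,\ \ \varphi_2+\rho_2\partial_ty^\circ,\ \ \psi-E(\psi|_\Gamma),\ \ \varphi_\Gamma\big).$$
They have norm $\lesssim\|\Phi\|_{\mathcal H}$, and the third has zero trace. By (4.12),
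$$\tau=\tau'+\sigma_s(w^\circ)\mathbf n,\qquad \|\tau'\|_{L^2(\Sigma)}+\|\sigma_s(w^\circ)\mathbf n\|_{H^1H^{-1/2}}\lesssim\|\Phi\|_{\mathcal H}.$$
Pair with $g$ and integrate the second term by parts in time. Since $G(0)=0$ and $w^\circ(T)=0$, this gives (4.13). ∎

For a data tuple $\mathcal D$, define $\mathcal S\mathcal D\in\mathcal H$ by
$$
\begin{aligned}
(\mathcal S\mathcal D,\Phi)_{\mathcal H}={}&(f_1,z)+(f_2,y)+(g_2,z)_\Sigma-(g_1,\tau)_\Sigma-(b,\sigma_1(z,\pi)\mathbf n)_{\Sigma_B}-(\operatorname{div}v,\pi)\\
&+\rho_1(v^0,z(0))+\rho_2(u^1,y(0))-a(u^0,w(0)).
\end{aligned}
$$
Integrate the terms containing $b$ and $\operatorname{div}v$ by parts in time. With $G_1=\int_0^tg_1$, Lemma 4.5 gives
$$
\begin{aligned}
\|\mathcal S\mathcal D\|_{\mathcal H}\lesssim{}&\|f\|_{L^1L^2}+\|g_2\|_{L^2}+\|g_1\|_{L^2}+\|G_1\|_{L^2H^{1/2}}\\
&+\|b\|_{H^1L^2}+\|\operatorname{div}v\|_{H^1L^2}+\|v^0\|_{L^2}+\|u^1\|_{L^2}+\|u^0\|_{H^1}.
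\end{aligned}\tag{4.15}
$$
Let $\mathcal D_0(W)$ denote the data of a regular field $W$ with the convection term omitted. Green's formula says that $\mathcal S\mathcal D_0(W)=JW$.

**Lemma 4.6.** *For $1\le K<\infty$ there is an orthogonal projection $P_K$ on $\mathcal H$ with the following properties.*

1. $\|(I-P_K)JW\|_{\mathcal H}\lesssim K^{-1}|W|_2$.
2. *As an operator on $L^2$ data $(f_1,f_2,g_1,g_2)$, $P_K\mathcal S$ has squared Hilbert–Schmidt norm $\lesssim K^d$.*
3. *$P_K$ is bounded in the norm $\|e^{-\gamma t}\cdot\|_{\mathcal H}$, uniformly for $0\le\gamma\le K$.*

*Proof.* In the first two components, project at each time onto piecewise constants on $O(K^d)$ spatial cells of diameter $\lesssim1/K$. In the fourth, project onto piecewise constants on $O(K^d)$ space-time cells of $\Sigma$ of diameter $\lesssim1/K$.

The space $\mathcal V$ has an $a$-orthonormal basis made of two families:

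- the Dirichlet eigenfunctions of the Lamé operator;
- the Steklov eigenfunctions with $\kappa_j>0$, defined by $a(\psi_j,\chi)=\kappa_j\int_\Gamma\psi_j\cdot\chi$ for all $\chi\in H^1(\Omega_2)$.

In the third component, keep at each time the Dirichlet modes with eigenvalue at most $K^2$ and the Steklov modes with $\kappa_j\le K$. By the min–max principle, there are $O(K^d)$ of the former and $O(K^{d-1})$ of the latter. The former vanish on $\Gamma$. For the latter, regularity for the traction problem gives
$$\|\psi_j\|_{H^1(\Gamma)}\lesssim\kappa_j\|\psi_j\|_{L^2(\Gamma)}=\kappa_j^{1/2}.$$
Summing over the retained modes,
$$\sum_j\|\psi_j\|_{H^1(\Gamma)}^2\lesssim K^{d-1}\cdot K=K^d. \tag{4.16}$$

Property 3 is clear, and so is property 1 for the piecewise constant components. For $u\in H^2(\Omega_2)$, write $u=u'+u''$ with $u''=E(u|_\Gamma)$. Since $u'\in H^2\cap H^1_0$, its tail is $O(1/K)$. The outward traction $\tau''$ of $u''$ lies in $H^{1/2}(\Gamma)$, and $\kappa_ja(u'',\psi_j)=a(E\tau'',\psi_j)$. By Bessel's inequality, the tail of $u''$ is also $O(1/K)$.

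For property 2, the adjoint operator is $\Phi\mapsto(z,y,-\tau,z|_\Sigma)$ on the range of $P_K$. Estimates (4.10) and (4.12) extend to this range by density. The fourth component has dimension $O(K^d)$, so it contributes $O(K^d)$.

Let $x_j$ be a normalized spatial basis vector in one of the first three components. The map $c(\cdot)\mapsto(z,y,-\tau,z|_\Sigma)$ defined by $\Phi=c(t)x_j$ is bounded on $L^1(0,T)$. Its norm is $\lesssim1+\|\psi_j\|_{H^1(\Gamma)}$, where $\psi_j=0$ for the first two components.

A bounded operator from $L^1(0,T)$ into a Hilbert space is integration against a bounded vector-valued kernel. Its Hilbert–Schmidt norm on $L^2(0,T)$ is therefore at most $T^{1/2}$ times its norm on $L^1$. Summing over $j$ and using (4.16) proves property 2. ∎

Put $P_\infty=I$ and define
$$\|\mathcal D\|_K=\|P_K\mathcal S\mathcal D\|_{\mathcal H}.$$

*Verification of Assumption 4.1, with $\beta=1$.* Continuity follows from (4.15). Let $W=U-\widehat U$, with fluid velocity $e$. Regard $\mathcal N=\rho_1\mathcal Be$ as a fluid forcing. Then
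$$JW=P_K\mathcal S\big(\mathcal D(U)-\mathcal D(\widehat U)\big)-P_K\mathcal S\mathcal N+(I-P_K)JW. \tag{4.17}$$
For $\chi\in H^1(\Omega_1)$ vanishing on $\partial\Omega$, integration by parts gives
$$|(\mathcal N(t),\chi)|\lesssim\big(\|e(t)\|_{L^2(\Omega_1)}+\|e(t)\|_{L^2(\Gamma)}\big)\|\chi\|_{H^1}.$$

Approximating $\mathcal N$ in $L^2$ by smooth forcings shows that $\mathcal S\mathcal N=JW'$. Here $W'$ is the finite-energy solution of the linear problem with forcing $\mathcal N$ and zero other data. Let $v'$ be its fluid velocity and $\mathcal E(t)$ its energy. The weighted energy inequality is
$$\int_0^Te^{-2\gamma t}\big(\gamma\,\mathcal E+\|v'\|_{H^1}^2\big)\,dt\lesssim\|e^{-\gamma t}JW\|_{\mathcal H}^2 .$$
Since $\|v'\|_{L^2(\Gamma)}^2\lesssim\|v'\|_{L^2}\|v'\|_{H^1}$, we get, for $\gamma\ge1$,
$$\|e^{-\gamma t}\mathcal S\mathcal N\|_{\mathcal H}\lesssim\gamma^{-1/4}\|e^{-\gamma t}JW\|_{\mathcal H}.$$
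Fix $\gamma$ large and set $K_0=\gamma$. By property 3 of Lemma 4.6, the second term on the right of (4.17) can be absorbed. Property 1 then gives (4.1).

*Verification of Assumption 4.2 for $f_1,f_2,g_1,g_2$, with $V(k)=k^d$.* Property 2 of Lemma 4.6 is (4.3). An interior $k$-bump has squared $L^1L^2$ norm
$$\lesssim k^{-2-d}=k^{-2(d+1)}V(k).$$
An interface $k$-bump has squared $L^2$ norm $\lesssim k^{-d}=k^{-2d}V(k)$. Its time primitive $G$ has size $O(1/k)$, gradient $O(1)$, and support of area $O(k^{1-d})$. Hence
$$\|G(t)\|_{H^{1/2}}^2\lesssim\|G(t)\|_{L^2}\|G(t)\|_{H^1}\lesssim k^{-d}.$$
So (4.15) gives (4.2).

**Theorem 4.7.** *For FSI, let $\alpha$ be as in Table 1. The method (3.2) achieves*
$$e_r(M,m)\lesssim M^{-\alpha}+m^{-(r+1)/d}\qquad(r\ne1).$$
*For $r=1$, the same bound holds with the first term multiplied by $(\log M)^{3/2}$.*

*Proof.* Use (S1) for $g_2$, $b$ and the initial data. By (3.1) and (4.15), the error is $O(m^{-(r+1)/d})$.

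Let $r\ge1$. Take $K=\infty$, and use (S2) for $g_1$ and the forcings. Since $2(r+1)>d$, estimate (4.6) bounds the squared error of $g_1$ by a constant times $m^{-2(r+1)/d}$. For $r\ge2$, it also applies to the forcings and gives $M^{-(2r+1)/(d+1)}$. For $r=1$, choose $k_L\asymp M^{1/d}$ for the forcings. Then (4.4) gives
$$k_L^{-2}+M^{-1}L^3k_L^{d-2}\lesssim M^{-2/d}(\log M)^3.$$

Let $r=0$. Use (S3) for $g_1$ and the forcings. The remaining squared error is
$$\lesssim K^{-2}+K^dM^{-1}+K^dm^{-1-2/d}.$$
Take $K=\min\{M^{1/(d+2)},m^{1/d}\}$. ∎

## 5. Lower bounds

### 5.1. Abstract framework

We choose the solution at random. By Fubini's theorem, it is enough to bound the average error of deterministic adaptive methods.

**Lemma 5.1.** *Let $x_1,\dots,x_N$ lie in a Hilbert space, and put $\Lambda=\sup_{|c|=1}\|\sum_jc_jx_j\|$, where $|c|$ is the Euclidean norm. Let $\widehat x$ be computed from adaptive observations of a random vector $\xi$. Consider two cases.*

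*(a) The $\xi_j$ are independent uniform signs, and at most $N/2$ of them are observed. Put $\Delta=\frac N2\min_j\|x_j\|^2$.*

*(b) The vector $\xi$ is standard Gaussian. Either at most $n$ linear functionals are observed exactly, or functionals $l_i$ are observed with independent Gaussian errors of variance $\sigma_0^2$, where always $\sum_i|l_i|^2\le n\sigma_0^2$. Put $\Delta=\sum_j\|x_j\|^2-n\Lambda^2$.*

*In both cases, $\|\sum_j\xi_jx_j-\widehat x\|^2\ge\Delta/2$ with probability at least $1/24$.*

*Proof.* Condition on the observations. In case (a), the unobserved signs remain independent and uniform. In case (b), $\xi$ remains Gaussian, with covariance $I-G$, where $G\ge0$ and $\operatorname{tr}G\le n$. Indeed, $G$ is a projection of rank at most $n$ for exact observations, and $I-G=(I+\sigma_0^{-2}\sum_il_il_i^T)^{-1}$ for noisy ones.

In both cases, the sum is a known vector plus a symmetric Rademacher or Gaussian sum $X$. We have $\mathbb E\|X\|^2\ge\Delta$ and $\mathbb E\|X\|^4\le3(\mathbb E\|X\|^2)^2$. The Paley–Zygmund inequality gives $\|X\|^2\ge\Delta/2$ with probability at least $1/12$. For each fixed $x$, one of $\|X-x\|$ and $\|-X-x\|$ is at least $\|X\|$. Symmetry completes the proof. ∎

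We must also keep the random solution in $\mathcal K_r$. Let $h_1,\dots,h_N$ be functions on a fixed bounded set, with Lipschitz constants polynomial in $N$. Suppose that
$$\Big\|\sum_jc_jh_j\Big\|_\infty\lesssim1\qquad\text{for all }|c|=1. \tag{5.1}$$
Then $\sum_j|h_j(X)|^2\lesssim1$ at every point $X$. The sub-Gaussian tail bound, applied on a net of polynomial size, gives $\|\sum_j\xi_jh_j\|_\infty\lesssim(\log N)^{1/2}$ with probability tending to one.

We therefore multiply all random sums by
$$\theta=c_1(\log N)^{-1/2},$$
where $c_1$ is small. Any finite list of bounds of the form (5.1) then holds for the scaled sums, with constants $O(c_1)$ and with probability at least $47/48$. If this places the solution in $\mathcal K_r$, Lemma 5.1 gives
$$e_r\gtrsim\theta\Delta^{1/2}. \tag{5.2}$$
In each application below, the polynomial Lipschitz bounds follow from the higher-order regularity estimates for the same equations.

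Both examples use the following forcings. Divide a fixed interior space-time box into $N\asymp M$ cells, with $N\ge2M$. The cells have spatial side $h$ and duration $\asymp1/K$, where $K\lesssim1/h$. Thus $h^d/K\asymp1/M$. Let $F_j$ be a fixed nonnegative smooth bump, rescaled to cell $j$ and multiplied by $A\mathbf e_1$, where $A=h^r$.

For $|c|=1$, the function $F=\sum_jc_jF_j$ is bounded in $C^r$. With $\delta=Ah^{d/2}$, it satisfies
$$\|\partial_t^jF\|_{L^\infty H^i}+K^{1/2}\|\partial_t^jF\|_{L^2H^i}\lesssim K^jh^{-i}\delta. \tag{5.3}$$
Each interior sample of $\theta\sum_j\xi_jF_j$ reveals at most one sign.

### 5.2. Example 1: The two-phase flow interface problem

**Theorem 5.2.** *If $\partial\Omega$ is smooth, then for two-phase flow and every $m$,*
$$e_r(M,m)\gtrsim M^{-\alpha}(\log M)^{-1/2}.$$

*Proof.* Place the box in $Q_1$. Take $K=M^{2/9}$ for $r=0$, and $K=1/h$ for $r\ge1$. Put $\eta=\delta h^{-d/6}$. In all cases,
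$$\delta\lesssim K^{-7/4},\qquad \eta\lesssim K^{-7/6},\qquad \delta\lesssim h. \tag{5.4}$$

*The linear problem.* Let $(v,p)$ solve the two-phase Stokes problem with forcing $F$ and zero other data, where $p$ has mean zero. The estimate of Section 4.2 with $\bar v=0$, applied to time derivatives, gives
$$\|\partial_t^{j+1}v\|_{L^2L^2}+\|\partial_t^jv\|_{L^2H^2}+\|\partial_t^jp\|_{L^2H^1}\lesssim\|\partial_t^jF\|_{L^2L^2}. \tag{5.5}$$
Now use (5.3), stationary regularity and $K\lesssim h^{-2}$. Use also $\|g\|_\infty^2\le2\|g\|_{L^2}\|g'\|_{L^2}$ for $g(0)=0$. For every $t$ we obtain
$$\|\partial_t^{j+1}v\|_{L^2}\lesssim K^j\delta,\qquad \|\partial_t^jv\|_{H^{2+i}}+\|\partial_t^jp\|_{H^{1+i}}\lesssim K^jh^{-i}\delta .$$
For $d=2,3$ we have the Gagliardo–Nirenberg inequalities
$$\|g\|_\infty\lesssim\|g\|_{L^2}^{1-d/4}\|g\|_{H^2}^{d/4},\qquad \|g\|_\infty\lesssim\|g\|_{H^1}^{1-d/6}\|g\|_{H^2}^{d/6}.$$
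They yield
$$
\begin{gathered}
|\partial_t^jv|\lesssim K^j\delta,\qquad |\partial_t^j\nabla v|+|\partial_t^jp|\lesssim K^j\eta,\qquad |\partial_t^2v|\lesssim K^{1+d/4}\delta,\\
|\partial_t^j\nabla^{2+i}v|+|\partial_t^j\nabla^{1+i}p|\lesssim K^jh^{-i}A.
\end{gathered}\tag{5.6}
$$
By (5.4), $(v,p)$ is bounded in $C^2\times C^1$.

Let $v^L$ be the linear solution for the forcing $\theta\sum_j\xi_jF_j$. With probability at least $47/48$, it satisfies (5.6) for $j\le3$ and $i\le1$, with constants $O(c_1)$. We work on this event.

*The nonlinear problem.* We seek a solution $v=v^L+w$ with exactly the same data. Thus $w$ must solve the linear problem with forcing $-\rho\,v\cdot\nabla v$. On fields that vanish before the forcing starts, use the norm
$$[w]=\sum_{j\le3}K^{-j}\|\partial_t^jw\|_{L^2H^2}.$$
For $j\le2$ we have $\|\partial_t^jw\|_{L^\infty H^2}\lesssim K^{j+1/2}[w]$. By (5.5) and (5.6), the image of $w$ under the fixed-point map has norm
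$$\lesssim\delta\eta+\eta[w]+K^{1/2}[w]^2,$$
and differences obey the corresponding bound. The map is therefore a contraction on a ball $[w]\lesssim\delta\eta$. For $j\le2$, its fixed point satisfies
$$\|\partial_t^jw\|_{L^\infty H^2}\lesssim K^{j+1/2}\delta\eta\lesssim K^{-5/12}.$$

Together with (5.6), this makes $\partial_t(v\cdot\nabla v)$ small in $C([0,T];H^1)$. By stationary regularity, $\partial_tw$ is small in $C([0,T];H^3)$, and so is $w$. Next,
$$\|v\cdot\nabla v\|_{L^\infty H^2}\lesssim c_1^2\delta/h+o(1).$$
So $w$ is small in $C([0,T];H^4)$. Its pressure obeys the corresponding bounds with one derivative fewer. By Sobolev embedding, the nonlinear solution belongs to $\mathcal K_r$ for small $c_1$ and large $M$.

*The size of each response.* Let $v_j$ be the linear velocity generated by $F_j$. Choose a divergence-free $z\in C_c^\infty(Q_1)$ that equals $\mathbf e_1$ on cell $j$, with spatial scale $K^{-1/2}$ and time scale $K^{-1}$. Then
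$$A/M\asymp(F_j,z)=-(v_j,\rho_1\partial_tz+\mu_1\Delta z)\lesssim K^{1/2-d/4}\|v_j\|_{L^2}.$$
In Lemma 5.1(a), we therefore have
$$\Delta\gtrsim A^2K^{d/2-1}/M\asymp M^{-2\alpha}.$$
In particular $\Delta^{1/2}\gtrsim\delta K^{-1/2}$. Since $\|w\|_{L^2}\lesssim\delta K^{-7/6}$, the nonlinear correction is $o(\theta\Delta^{1/2})$. Hence (5.2) remains valid. ∎

### 5.3. Example 2: The FSI problem

**Theorem 5.3.** *For FSI,*
$$e_r(M,m)\gtrsim M^{-\alpha}(\log M)^{-1/2}+m^{-(r+1)/d}(\log m)^{-1/2}.$$
*The first bound holds even if all data except $f_2$ are known exactly. The second holds even if all data except $g_1,g_2$ are known exactly.*

*Proof.* We take $v=0$ and $p=0$ throughout, so the data depend linearly on $u$.

*Step 1: independent interior sources.* Fix a short interval $(t_0,T)$. Place a small box over the interior of $\Omega_2$, in the first half of this interval. Let $u[F]$ solve the Lamé system on $\mathbb R^d$ with forcing $F$ and zero initial data. By finite propagation speed, $u[F]$ stays inside $\Omega_2$ until time $T$. Thus only $f_2$ is nonzero. Take $K=M^{1/(d+2)}$ for $r=0$, and $K=1/h$ for $r\ge1$.

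Let a tilde denote the spatial Fourier transform, with variable $\omega$. The longitudinal and transverse parts of $\tilde u$ solve
$$\partial_t^2\tilde u+c_*^2|\omega|^2\tilde u=\tilde F/\rho_2,$$
where $c_*$ is the corresponding wave speed. For $|\omega|\le K$, Duhamel's formula gives
$$(1+|\omega|)|\tilde u|+|\partial_t\tilde u|\lesssim\int_0^T|\tilde F|\,dt .$$
For $|\omega|>K$, apply twice the identity $c_*^2|\omega|^2\tilde u[F]=\tilde F/\rho_2-\tilde u[\partial_t^2F]$. This gives
$$|\omega|^2|\tilde u|+|\omega||\partial_t\tilde u|\lesssim\sum_{j\le3}K^{-j}|\partial_t^j\tilde F|+|\omega|^{-3}\int_0^T|\partial_t^4\tilde F|\,dt .$$
Integrate in $\omega$, using the Cauchy–Schwarz inequality and (5.3), and recover $\partial_t^2u$ from the equation. For $|c|=1$ we find
$$\|u[F]\|_{C^2}\lesssim A+AK^{1+d/2}M^{-1/2}\lesssim1 .$$

After $F_j$ has stopped acting, the energy of $u[F_j]$ is constant. It is comparable to the integral over $\omega$ of the squared space-time Fourier transform of $F_j$, with each part evaluated at the time frequencies $\pm c_*|\omega|$. The bump has one sign and diameter $O(1/K)$. Its transform therefore has modulus $\gtrsim A/M$ when $|\omega|$ is less than a small multiple of $K$. Consequently $\|u[F_j]\|^2\gtrsim A^2K^d/M^2$, and
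$$\Delta\gtrsim A^2K^d/M\asymp\begin{cases}M^{-2/(d+2)},&r=0,\\ M^{-(2r+1)/(d+1)},&r\ge1.\end{cases}$$
By (5.2), this proves the first bound except when $(d,r)=(3,1)$.

*Step 2: a family of free waves.* Let $w^*=\nabla\phi$, where $\phi$ is a smooth nonzero radial solution of the scalar wave equation with the pressure speed $c_P$. Take its initial data supported in the unit ball. Then $w^*$ solves the Lamé system. In a fixed ball $\mathfrak B$, choose $N\asymp K^d$ points $x_j$ at mutual distance at least $2/K$. Put
$$w_j(x,t)=w^*\big(K(x-x_j),K(t-t_0)\big).$$
The initial supports are disjoint. For $|c|=1$, conservation of energy shows that the derivatives of $\sum_jc_jw_j$ of order $i\ge1$ have spatial $L^2$ norm $\lesssim K^{i-d/2}$. Sobolev's inequality and integration in time then give
$$\Big\|\sum_jc_jw_j\Big\|_{C^i}\lesssim K^i\qquad(i\ge1). \tag{5.7}$$
The energy of $\sum_jc_jw_j$ is $\asymp K^{2-d}$.

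*Step 3: resonant interior sources.* Let $r\ge1$. Take $t_0$ close to $T$ and $\mathfrak B\Subset\Omega_2$, so that the waves stay inside $\Omega_2$. Let $\chi(t)$ be smooth, zero until shortly after $t_0$, and equal to one near $T$. Put $u_j=K^{-r-1}\chi w_j$. The only nonzero datum is
$$f_2=\rho_2K^{-r-1}(2\chi'\partial_tw_j+\chi''w_j).$$
By (5.7), condition (5.1) holds for $u$ in $C^2$ and for $f_2$ in $C^r$. Also, $\Lambda^2\asymp\|u_j\|^2\asymp K^{-2r-d}$.

The method observes at most $dM$ linear functionals. Choose $K^d$ to be a large fixed multiple of $M$. Lemma 5.1(b) gives $\Delta\gtrsim K^{-2r}\asymp M^{-2r/d}$. This settles the case $(d,r)=(3,1)$.

*Step 4: waves entering through the interface.* Take $t_0=0$. Choose balls $\mathfrak B\Subset\Omega_1$ and $\mathfrak B'\Subset\Omega_2$ whose union has diameter less than $c_PT/2$. Put $u_j=K^{-r-2}w_j|_{Q_2}$. For large $K$, only $g_1$ and $g_2$ are nonzero. By (5.7), condition (5.1) holds for $u$ in $C^{r+2}$, and hence for these data in $C^{r+1}$.

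The energy density of $w_j$ is radial about $x_j$. As $K\to\infty$, it concentrates on the sphere $|x-x_j|=c_Pt$. Indeed, for each $\epsilon>0$, the Kirchhoff and Poisson formulas show that the energy of $w^*$ in $|x|<(1-\epsilon)c_Pt$ tends to zero as $t\to\infty$.

This sphere meets the middle half of $\mathfrak B'$ during a time interval of fixed length. So a fixed fraction of the energy lies in $\Omega_2$ during that interval, and
$$\Lambda^2\asymp\|u_j\|^2\asymp K^{-2r-2-d}. \tag{5.8}$$
The method observes at most $2dm$ linear functionals. Choose $K^d$ to be a large fixed multiple of $m$. Then $\Delta\gtrsim K^{-2r-2}$, and (5.2) gives the second bound. ∎

### 5.4. Deterministic points and noisy values

**Proposition 5.4.** *For either problem, every deterministic method has worst-case error $\gtrsim1$ on $\mathcal K_0$, whatever $M$ and $m$ are.*

*Proof.* Let $X_j=(x_j,t_j)$ be the points of $Q_1$ that the method samples when all data vanish. Fix a small nonzero divergence-free $v\in C_c^\infty(Q_1)$, and let $f$ be its forcing at zero pressure. Take the zero field in $\Omega_2$. With a cutoff $\chi$ equal to one near the origin, put
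$$p(X)=-\sum_j\chi\big((X-X_j)/\epsilon\big)\,f(X_j)\cdot(x-x_j).$$
For small $\epsilon$, the supports are disjoint and lie in $Q_1$, and $\|p\|_{C^1}\lesssim\|f\|_\infty$. Thus $(v,p)\in\mathcal K_0$, and all of its sampled values vanish. The method returns the same output for this solution and for zero. ∎

**Theorem 5.5.** *Consider FSI with $r=0$. Suppose that each sampled component of $f_1,f_2,g_1,g_2$ has an independent centered Gaussian error of fixed variance $\sigma_0^2>0$, and that the other sampled values are exact. With constants also depending on $\sigma_0$, the minimal error satisfies*
$$\frac{M^{-1/(d+2)}}{\sqrt{\log M}}+\frac{m^{-1/(d+2)}}{\sqrt{\log m}}\lesssim e_0^{\rm noisy}(M,m)\lesssim M^{-1/(d+2)}+m^{-1/(d+2)}.$$

*Proof.* For the upper bound, use (S3) with $F_0=0$ for the four noisy data, and (S1) for the others. The noisy surrogates remain unbiased. By Lemma 4.6, their total variance is $\lesssim K^d(M^{-1}+m^{-1})$. Take $K=\min\{M,m\}^{1/(d+2)}$.

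The first lower bound follows from Theorem 5.3, because a randomized method can simulate the noise. For the second, use the waves of Step 4 with $r=0$. By (5.7), each observed functional of $\xi$ has norm $\lesssim1/K$. So Lemma 5.1(b) applies with $n\lesssim mK^{-2}$. Choose $K^{d+2}$ to be a large fixed multiple of $m$. Then (5.8) gives $\Delta\gtrsim K^{-2}$. ∎

**Remark 5.6.** Theorem 5.3 and Proposition 5.4 do not contradict the conditional estimates of [1]. They show that the quadrature bounds assumed there cannot be deduced, for trained networks, from $C^2$ bounds alone.

## 6. Conclusions

For FSI in the class $\mathcal K_r$, Theorems 4.7 and 5.3 settle the division of points between the interior and the interface. Up to logarithms, a root-mean-square error $\epsilon$ requires, and is achieved with,
$$M\approx\epsilon^{-1/\alpha},\qquad m\approx\epsilon^{-d/(r+1)}.$$
For two-phase flow in a smooth container, the optimal interior order is reached with $m\approx M^{d\alpha/(r+2)}$. Every entry of Table 1 gives an exponent of $M$ below $d/(d+1)$. In the noisy setting of Theorem 5.5, the interface and the interior need the same number of points, up to logarithms.

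These results count evaluations of the data. They do not bound the size of the networks or the cost of solving (3.2), and the constants depend on the material contrast. We have not shown that the dependence on $m$ in Theorem 4.4 is optimal. Nor have we determined the separate optimal numbers of boundary and initial points.
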